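# The Accuracy Threshold for Nash Equilibria in Team Markov Games with Many Independent Adversaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Adversarial Team Games (MATGs) admit a fully polynomial-time approximation scheme (FPTAS) for Nash Equilibria (NE), whatever the number $m$ of adversaries. We determine how much of this guarantee survives in Markov games where each adversary has its own state, transitions and rewards, and where agents observe states but not each other's actions. Let $N$ bound the size of each state and action set, and scale all payoffs to $[0,1]$. For any fixed horizon, and provided that expected payoffs can be computed efficiently, an $O(\sqrt{\log N/m})$-NE can be found in polynomial time. Our main result is that this rate is optimal, even for one team member and two steps. Accuracy $m^{-1/2-\delta}$ is PPAD-hard for every $\delta>0$. Under the Exponential Time Hypothesis (ETH) for PPAD, the threshold is $\Theta(\min\{1,\sqrt{\log N/m}\})$ for every $m\ge2$ that is polynomially bounded in $N$. For one team member and two steps, we also determine, up to constants, the trade-off between team regret and adversary regret, using a randomised algorithm and the randomised form of the hypothesis.

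## KEYWORDS

Multi-Adversarial Team Games; Markov Games; Nash Equilibria; PPAD

## 1 INTRODUCTION

In a Multi-Adversarial Team Game (MATG), a team of uncoordinated agents plays against $m$ adversaries. The payoff of an adversary depends on the team and on its own action, and the team loses the sum of these payoffs. Maddila, Sabbadin and Vinyals [13] gave an FPTAS for NE in this class. Their proof merges the adversaries into one player and applies the single-adversary result of [2]. They asked under which conditions independent adversaries remain tractable in Markov games.

A natural condition is that every adversary has its own state, which no other adversary can influence. Think of poachers who move separately through a park. Merging such adversaries is no longer harmless. The team can react to what it sees of one poacher, and this reaction changes the payoffs of the others. With many poachers, however, each of them should matter little. This raises a quantitative question: *how accurate an equilibrium can be computed in polynomial time against $m$ adversaries with independent dynamics?*

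We show that, for fixed horizons, the answer is of order $\sqrt{\log N/m}$. A team that ignores the adversaries' states loses only what it could have gained from their random fluctuations, which is of this order. To do better, the team must react to the fluctuations. Each adversary then becomes pivotal with a probability of the same order, and this is enough to encode an arbitrary bimatrix game.

**Related work.** The closest work is the follow-up [14] on finite-horizon Markov MATGs. It gives polynomial-time algorithms for one adversary and for additive transitions, and proves PPAD-hardness for several adversaries. The discounted single-adversary case has an FPTAS [11], while two-team zero-sum games are PPAD-hard already in normal form [3, 5]. We know of no earlier result that locates the attainable accuracy as a function of $m$.

Errors of order $m^{-1/2}$ are familiar from mean-field games, and [7] studies such games with a major player. Yardim, Goldman and He [18] bound the error of mean-field policies from above and below, and show that mean-field games can be PPAD-complete. In our class the mean-field problem is tractable, and the lower bound applies to every efficient algorithm for the finite game.

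Several of our tools are known. The bound on the total influence of independent agents goes back to [1, 8]. Our first algorithm combines a mean-field argument with smoothing [15] and conservative policy updates [10]. The second limits each adversary's influence by regularisation, in the spirit of private mediators for large games [12].

**Original contributions.** *First*, we reduce bimatrix games to two-step games with $m$ adversaries, losing only a constant factor relative to the scale $\sqrt{\log N/m}$. This gives our lower bounds (Theorem 3). *Second*, we attain this scale in polynomial time for any fixed horizon and any team size, under the usual assumption on computing expectations (Theorem 2). *Finally*, for one team member and two steps, we give a randomised algorithm that matches the lower bound when the team and the adversaries have different tolerances (Theorem 4).

## 2 MARKOV MATGS WITH INDEPENDENT DYNAMICS

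A game $\Gamma$ has team members $i\in[n]$ with action sets $\mathcal A_i$, adversaries $j\in[m]$ with action sets $\mathcal B_j$, and a horizon $H$. Its state consists of a *public state* $z\in\mathcal Z$ and one *local state* $s_j\in\Omega_j$ per adversary. The initial state is fixed. Throughout, $N\ge3$ bounds the size of each of these sets.

At step $t$ the team plays $\mathbf a^t\in\prod_i\mathcal A_i$ and adversary $j$ plays $b_j^t$. Adversary $j$ receives $r_j^t(z^t,s_j^t,\mathbf a^t,b_j^t)\in[0,1]$, and the state moves according to

$$z^{t+1}\sim P_0^t(\cdot\mid z^t,\mathbf a^t),\qquad s_j^{t+1}\sim P_j^t(\cdot\mid z^t,z^{t+1},s_j^t,b_j^t),$$

independently across $j$. The public state may record the team's last action. The game is *transition-independent* if no $P_j^t$, $j\in[m]$, depends on the public state. Payoffs are

$$U_j=\frac1H\,\mathbb E\sum_{t=1}^H r_j^t,\qquad U_{team}=-\sum_{j}U_j.$$

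For $H=1$ this is the model of [13].

**Policies.** A policy may depend on all past and present states and on the agent's own past actions. Agents do not observe each other's actions. In particular, Markov policies are allowed. An algorithm *computes* a profile if it outputs a polynomial-time procedure that returns the mixed actions at any history.

**Definition 1.** A profile is an $(\alpha,\beta)$*-NE* if, from the initial state, no team member can gain more than $\alpha$ and no adversary can gain more than $\beta$ by changing its policy. A *normalised $\varepsilon$-NE* is an $(\varepsilon m,\varepsilon)$-NE.

Since $U_{team}$ has range $m$, the normalised notion is the standard one for payoffs scaled to $[0,1]$. The $\varepsilon$-NE of [13] is an $(\varepsilon,\varepsilon)$-NE.

As in [13], large teams need a condition on the representation. It holds automatically for explicit tables.

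**Assumption 1.** *The expectations of $r_j^t$ and $P_0^t$ under a product distribution of team actions can be computed exactly in polynomial time.*

## 3 THE THRESHOLD FOR APPROXIMATE NE

This section presents an algorithm in which the team never looks at the local states. It then states that, up to a constant factor, no efficient algorithm is more accurate.

A *public history* is a sequence $h=(z^1,\dots,z^t)$ with $t\le H$. Let $T$ be their number. Then $T\le N^H$, and $T=H$ if $|\mathcal Z|=1$. A *public policy* $x_i$ depends only on $h$. A *local policy* $y_j$ depends only on $(h,s_j)$.

Given $y_j$, let $\mu_j(h,s,b)$ be the probability that $(s_j^t,b_j^t)=(s,b)$ when the public states follow $h$. These vectors form a polytope $Y_j$, defined by nonnegativity, the initial state and the flow constraints

$$\sum_{b'}\mu_j(hz',s',b')=\sum_{s,b}\mu_j(h,s,b)\,P_j^t(s'\mid z^t,z',s,b).$$

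Normalising a point of $Y_j$ gives a local policy that realises it. If the team uses public policies $\mathbf x$, then

$$U_j=\langle c_j(\mathbf x),\mu_j\rangle,\qquad c_j(\mathbf x)(h,s,b)=\tfrac1H\Pr\nolimits_{\mathbf x}(h)\;r_j^t(z^t,s,\mathbf x(h),b).$$

For fixed $\mathbf x_{-i}$ and fixed local policies, member $i$ faces a Markov decision process (MDP) on public histories. Its occupancy measure is $d_i(\mathbf x)(h,a_i)=\Pr_{\mathbf x}(h)\,x_i(a_i\mid h)$. Every convex combination of occupancy measures is realised by a public policy, and $c_j$ is linear in $d_i$.

**Algorithm 1.** Set $\rho=\varepsilon/T$ and $\gamma=\varepsilon\rho/(2mN^2)$, and start from the uniform public policies $\mathbf x$.

1. For each $j$, let $\mu_j$ maximise $\langle c_j(\mathbf x),\mu\rangle-\frac\rho2\|\mu\|_2^2$ over $Y_j$.
2. For each $i$, compute a best public response $x_i'$ to $\mathbf x_{-i}$ and $(\mu_j)_j$.
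3. If no member gains more than $\varepsilon$, return $\mathbf x$ and the local policies given by $(\mu_j)_j$.
4. Otherwise pick a member $i$ who does. Replace $x_i$ by a public policy with occupancy measure $(1-\gamma)d_i(\mathbf x)+\gamma d_i(x_i',\mathbf x_{-i})$, round it, and return to Line 1.

**Theorem 2 (Upper bound).** *Under Assumption 1, for any $\varepsilon\in(0,1]$, Algorithm 1 runs in time $\mathrm{poly}(|\Gamma|,T,1/\varepsilon)$ and returns an $\big(\varepsilon+\sqrt{m\ln(TN)/2},\ \varepsilon\big)$-NE. In particular, for fixed $H$, a normalised $O(\sqrt{\ln N/m})$-NE can be computed in polynomial time.*

The returned policies are Markov when $H=2$ or $|\mathcal Z|=1$. To state the main result, define

$$\alpha^*(m,N,\beta)=\min\Big\{m,\ \sqrt{m\ln N},\ \frac{\ln N}{\beta}\Big\}.$$

ETH for PPAD [4] asserts that End-of-a-Line instances of size $s$ require time $2^{\tilde\Omega(s)}$.

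**Theorem 3 (Lower bound).** *Consider games with $n=1$ and $H=2$.*

*(a) For every fixed $\delta>0$, computing a normalised $m^{-1/2-\delta}$-NE is PPAD-hard, even in transition-independent games.*

*Moreover, assuming ETH for PPAD, there is a constant $c>0$ such that the following problems require time $N^{\log^{1-o(1)}N}$, for every polynomial-time computable $m=m(N)$ with $2\le m\le N^{O(1)}$:*

*(b) computing a normalised $c\min\{1,\sqrt{\ln N/m}\}$-NE;*

*(c) computing a $(c\,\alpha^*(m,N,\beta),\beta)$-NE, for any polynomial-time computable rational $\beta=\beta(N)\in(0,c]$.*

The proof reads only the first-step strategies and uses only Markov deviations. The theorem therefore also covers equilibria in Markov policies. Adding idle teammates and reward-free steps extends it to every $n$ and every fixed $H\ge2$, with $c$ depending on $H$. Part (c) rules out a polynomial-time approximation scheme in the scale of [13], for every such $m$.

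Part (c) is also tight.

**Theorem 4 (Trade-off).** *For $n=1$, $H=2$ and $\beta\in(0,1]$, a randomised algorithm computes a $(6\alpha^*(m,N,\beta),\beta)$-NE in time $\mathrm{poly}(|\Gamma|,1/\beta)$, with probability at least $2/3$.*

The reduction behind Theorem 3 is deterministic, so (c) holds for randomised algorithms under the randomised form of the hypothesis. Thus, once the team's regret is below a small multiple of $\min\{m,\sqrt{m\ln N}\}$, the best attainable *product* of the two regrets is $\Theta(\log N)$, for inverse-polynomial or larger $\beta\le c$.

## 4 PROOF OF THE MAIN THEOREM

In the hard game, each adversary leaves a random track $v_j\in\{-1,0,1\}$, and its action affects only the probability of leaving one. At the second step, the single team member, whom we call the *defender*, profits by following the majority of the tracks.

Section 4.1 shows that leaving a track costs an adversary exactly twice what it earns the defender. Section 4.2 uses this mismatch to give the two sides arbitrary payoff matrices. Section 4.3 shows that no approximately optimal defender can remove the mismatch. Section 4.4 sets the parameters.

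### 4.1 The private and the total cost of a track

Let $\pi(t)=\binom{2t}{t}4^{-t}$. For $k\ge1$ put $\lambda=2\pi(k)$. Standard estimates give

$$1/\sqrt k\le\lambda\le\min\{1,\,2/\sqrt k\}.\tag{1}$$

For an integer $S$, let

$$\psi(S)=\max_{g\in\{-1,0,1\}}\big(gS-|g|/2\big)=\max\{|S|-1/2,\,0\}.$$

The unique maximiser is $g=\operatorname{sgn}S$, where $\operatorname{sgn}0=0$.

**Lemma 5.** *Let $0<\kappa\le1/4$. Let $v_1,\dots,v_k$ be independent, symmetric and $\{-1,0,1\}$-valued, with $q_j=\Pr(v_j\neq0)\in[\frac{1-\kappa}2,\frac12]$. Put $S=\sum_jv_j$ and $\lambda_j=\Pr(S-v_j\in\{0,1\})$. Then:*

1. *$\lambda\le\lambda_j\le(1+2\kappa)\lambda$, and $\Pr(S=u)\le2\lambda$ for every integer $u$;*
2. *$\mathbb E[v_j\operatorname{sgn}S]=\lambda_jq_j$;*
3. *$\partial\,\mathbb E\psi(S)/\partial q_j=\lambda_j/2$.*

*Proof.* Generate $v_l$ as the average of two fair signs with probability $2q_l$, and as $0$ otherwise. Let $K$ count the indices $l\ne j$ of the first kind. Given $K$, the variable $S-v_j+K$ is $\mathrm{Bin}(2K,1/2)$. Hence

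$$\lambda_j=\mathbb E\Big[4^{-K}\Big(\tbinom{2K}{K}+\tbinom{2K}{K+1}\Big)\Big]=2\,\mathbb E\,\pi(K+1).$$

Since $\pi(t+1)/\pi(t)=(2t+1)/(2t+2)$, the sequence $\pi(t)$ decreases and $t\pi(t)$ increases. So

$$\pi(k)\le\pi(K+1)\le\frac{k\,\pi(k)}{K+1}.$$

The variable $K$ stochastically dominates $\mathrm{Bin}(k-1,1-\kappa)$, which gives $\mathbb E\frac{k}{K+1}\le\frac1{1-\kappa}\le1+2\kappa$. This proves the bounds on $\lambda_j$. The variable $S-v_j$ has its mode at $0$ and is independent of $v_j$. Therefore $\Pr(S=u)\le\Pr(S-v_j=0)\le\lambda_j\le2\lambda$.

For (2), the quantity $\frac12(\operatorname{sgn}(u+1)-\operatorname{sgn}(u-1))$ equals $1$ at $u=0$, equals $\frac12$ at $u=\pm1$, and vanishes elsewhere. By symmetry, its expectation at $u=S-v_j$ is $\lambda_j$.

For (3), the derivative is the expectation of $\frac12(\psi(u+1)+\psi(u-1))-\psi(u)$ at $u=S-v_j$. This quantity equals $\frac12$ at $u=0$, equals $\frac14$ at $u=\pm1$, and vanishes elsewhere. □

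### 4.2 From bimatrix games to Markov MATGs

Let $R,C\in[0,1]^{N\times N}$ be the payoffs of the row and column players. Fix a rational $\kappa\in(0,1/4]$ and positive integers $L,k,m$ with $3^L\le N$ and $L(k+1)\le m$. With $\theta=\kappa\lambda/8$, define

$$q(a,b)=\tfrac12-\tfrac\kappa4\big(R(a,b)+C(a,b)\big),\qquad w(a,b)=\theta\big(3-2R(a,b)-C(a,b)\big).$$

Then $q\in[\frac{1-\kappa}2,\frac12]$ and $w\in[0,1]$. These choices give the two identities on which the reduction rests:

$$w+\lambda\big(\tfrac12-q\big)=\theta(3+C),\qquad w+\tfrac\lambda2\big(\tfrac12-q\big)=\theta(3-R).\tag{2}$$

**Definition 2 (Signal).** A *signal* consists of a finite set $\Omega$, distributions $P(\cdot\mid a,b)$ on $\Omega$, and maps $v_a:\Omega\to\{-1,0,1\}$, such that for all $a,b,b'\in[N]$:

- (S1) under $P(\cdot\mid a,b)$, the map $v_a$ takes each of the values $\pm1$ with probability $q(a,b)/2$;
- (S2) $P(\omega\mid a,b)\le2P(\omega\mid a,b')$ for all $\omega\in\Omega$.

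We use two signals. The *direct signal* has $\Omega=\{-1,0,1\}$ and $v_a(\omega)=\omega$. Its law is determined by (S1), and (S2) is immediate.

The *autonomous signal* requires $\kappa\le1/(4N)$. It draws a fair sign and an independent label in $\{*,\circ\}\cup[N]$:

- the label $*$ has probability $\frac12-\frac1{4N}$;
- each label $a'\in[N]$ has probability $q(a',b)-\frac12+\frac1{4N}\in[\frac1{8N},\frac1{4N}]$;
- the label $\circ$ has the remaining probability, which lies in $[\frac14,\frac12]$.

The map $v_a$ returns the sign if the label is $*$ or $a$, and returns $0$ otherwise. Both conditions hold, and the law does not depend on $a$.

**Definition 3 (The game $\Gamma_{R,C}$).** There are $L$ blocks, each with $k$ *active* adversaries and one *decoy*. All remaining adversaries always receive $0$. Every action set is $[N]$.

- *Step 1.* The defender plays $a$, which becomes the public state. An active adversary $j$ plays $b_j$, receives $w(a,b_j)/2$, and moves to $s_j\sim P(\cdot\mid a,b_j)$. Write $v_j=v_a(s_j)$. Decoys receive $0$.
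- *Step 2.* The defender chooses $g\in\{-1,0,1\}^L$, through a fixed surjection from $[N]$. An active adversary $j$ of block $\ell$ receives $(1-g_\ell v_j)/2$. The decoy of block $\ell$ receives $|g_\ell|/4$. The adversaries' actions have no effect.

The game can be built in time polynomial in $m$ and the encoding length of $(R,C,\kappa)$. With the autonomous signal it is transition-independent.

### 4.3 Recovering an equilibrium

**Proposition 6.** *Take any $(\alpha,\beta)$-NE of $\Gamma_{R,C}$ with*

$$\alpha\le\kappa^8L\sqrt k,\qquad\beta\le\kappa^2/\sqrt k.$$

*Let $x$ be the defender's first-step strategy, and let $\bar y$ be the average of the first-step strategies $y_j$ of the active adversaries. Then $(x,\bar y)$ is a $330\kappa$-NE of $(R,C)$.*

*Proof.* Multiply all payoffs by $4$ and drop additive constants, so that regrets are at most $4\alpha$ and $4\beta$. Let $S_\ell$ be the sum of the tracks in block $\ell$. An active adversary $j$ of block $\ell$ now receives $w(a,b_j)-g_\ell v_j$. The defender loses

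$$\sum_{j\text{ active}}w(a,b_j)-\sum_\ell\psi(S_\ell)+\sum_\ell e_\ell,\qquad e_\ell=\psi(S_\ell)-g_\ell S_\ell+\tfrac12|g_\ell|\ge0.\tag{3}$$

Given $a$, the local states are independent, and Lemma 5 applies to each block with $q_j=q(a,y_j)$. We write $\lambda_j(a)$ for the resulting coefficients.

*Step 1: the defender almost always follows the majority.* The defender can keep $x$ and play $g_\ell=\operatorname{sgn}S_\ell$ in every block. This makes every $e_\ell$ zero. So, for a uniformly random block $\ell$,

$$\mathbb E\,e_\ell\le4\alpha/L\le4\kappa^8\sqrt k.$$

If $g_\ell\ne\operatorname{sgn}S_\ell$, then $e_\ell\ge\max\{\frac12,|S_\ell|-\frac12\}\ge(2|S_\ell|+1)/6$. For any $t>0$, at most $t$ integers $u$ satisfy $2|u|+1\le t$. Lemma 5(1) and Markov's inequality give

$$\Pr(g_\ell\neq\operatorname{sgn}S_\ell)\le2\lambda t+\frac{6\,\mathbb E\,e_\ell}{t}.$$

Taking $t=2\kappa^4\sqrt k$ and using (1), we obtain

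$$\Pr(g_\ell\neq\operatorname{sgn}S_\ell)\le20\kappa^4.\tag{4}$$

*Step 2: the defender's errors barely affect a typical adversary.* The defender could place its errors so as to reward or punish chosen adversaries. We bound this effect. Let $X_\ell=g_\ell-\operatorname{sgn}S_\ell$. For an active $j$ in block $\ell$, define

$$D_j(a,\omega)=\mathbb E[X_\ell\mid a,s_j=\omega]-\mathbb E[X_\ell\mid a],\qquad\sigma_j(a)^2=\mathbb E[D_j(a,s_j)^2\mid a].$$

Given $a$, the variable $D_j(a,s_j)$ is the orthogonal projection of $X_\ell$ onto the mean-zero functions of $s_j$. By independence, these subspaces are mutually orthogonal. Bessel's inequality gives

$$\sum_{j\text{ active in block }\ell}\sigma_j(a)^2\le\mathbb E[X_\ell^2\mid a]\le4\Pr(X_\ell\ne0\mid a).$$

Average over $a\sim x$ and over the blocks. By (4), Cauchy–Schwarz and (1),

$$\frac1{Lk}\sum_{j\text{ active}}\mathbb E_a\,\sigma_j(a)\le\sqrt{80\kappa^4/k}\le9\kappa^2\lambda=72\kappa\theta.\tag{5}$$

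Now suppose that $j$ plays an arbitrary action $b$. The defender does not observe $b$, and the other local states do not depend on it. So the law of $X_\ell$ given $(a,s_j)$ is unchanged. By (S1), $v_j$ has mean zero. By (S2), $P(\cdot\mid a,b)\le2P(\cdot\mid a,y_j)$. Therefore

$$\big|\mathbb E[v_jX_\ell\mid a,b]\big|=\Big|\sum_\omega P(\omega\mid a,b)\,v_a(\omega)D_j(a,\omega)\Big|\le2\sigma_j(a).\tag{6}$$

*Step 3: $\bar y$ is an approximate best response to $x$.* By Lemma 5(2), given $a$, action $b$ earns adversary $j$

$$w(a,b)-\lambda_j(a)\,q(a,b)-\mathbb E[v_jX_\ell\mid a,b].$$

By the first identity in (2), the first two terms equal

$$\theta\big(3+C(a,b)\big)-\tfrac12\lambda_j(a)+\big(\lambda_j(a)-\lambda\big)\big(\tfrac12-q(a,b)\big).$$

The middle term does not depend on $b$. The last term lies in $[0,\kappa^2\lambda]=[0,8\kappa\theta]$ by Lemma 5(1). Using (6) and the equilibrium condition of $j$, we get for every $b$

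$$\theta\big(C(x,b)-C(x,y_j)\big)\le4\beta+8\kappa\theta+4\,\mathbb E_a\sigma_j(a).$$

By (1), $4\beta\le4\kappa^2\lambda=32\kappa\theta$. Averaging over $j$ and applying (5) gives

$$C(x,b)-C(x,\bar y)\le(32+8+288)\kappa=328\kappa.$$

*Step 4: $x$ is an approximate best response to $\bar y$.* Let $V(a)$ be the defender's expected loss if it plays $a$ and then follows the majority in every block. Integrate Lemma 5(3) along the segment from $(\frac12,\dots,\frac12)$ to $(q(a,y_j))_j$. With (3), this gives

$$V(a)=V_0+\sum_{j\text{ active}}\Big[w(a,y_j)+\tfrac12\tilde\lambda_j(a)\big(\tfrac12-q(a,y_j)\big)\Big],$$

where $V_0$ does not depend on $a$ and $\lambda\le\tilde\lambda_j(a)\le(1+2\kappa)\lambda$. By the second identity in (2),

$$0\le V(a)-V_0-Lk\theta\big(3-R(a,\bar y)\big)\le4\kappa\theta Lk.$$

The defender's current loss is at least $\mathbb E_{a\sim x}V(a)$, and it can secure $V(a')$ for any $a'$. Hence

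$$R(a',\bar y)-R(x,\bar y)\le\frac{4\alpha}{Lk\theta}+4\kappa\le32\kappa^7+4\kappa\le36\kappa.\qquad\square$$

### 4.4 Choosing the parameters

We use two results on $N\times N$ bimatrix games with entries in $[0,1]$.

- Computing a $1/N$-NE is PPAD-hard [6].
- There is a constant $\varepsilon_0\in(0,1)$ such that, under ETH for PPAD, computing an $\varepsilon_0$-NE requires time $N^{\log^{1-o(1)}N}$ [17, Theorem 1.2].

*Proof (Theorem 3).* (a) Use the autonomous signal with $\kappa=1/(330N)$, $L=1$ and $k=m-1$. Take $m$ polynomial in $N$ with $m^\delta\ge2\kappa^{-8}$. Then $\varepsilon=m^{-1/2-\delta}$ satisfies $\varepsilon m\le\kappa^8\sqrt k$ and $\varepsilon\le\kappa^2/\sqrt k$. Proposition 6 yields a $1/N$-NE of $(R,C)$.

For (b) and (c), use the direct signal, so that all sets have size at most $N$. Fix a rational constant $\kappa\in(0,\varepsilon_0/330]$ and put $c=\kappa^{10}/5$. Let

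$$\Lambda=\min\{m,\ln N\},\qquad L=\min\{\lfloor\log_3N\rfloor,\lfloor m/2\rfloor\},\qquad k_0=\lfloor m/L\rfloor-1.$$

Then $L\ge\Lambda/3$ and $\max\{1,m/(3L)\}\le k_0\le m/L$. It follows that

$$L\sqrt{k_0}\ge\tfrac13\sqrt{m\Lambda},\qquad1/\sqrt{k_0}\ge\sqrt{\Lambda/(3m)}.\tag{7}$$

(b) Take $k=k_0$. The accuracy is $\varepsilon=c\sqrt{\Lambda/m}$. By (7), the pair $(\varepsilon m,\varepsilon)$ satisfies the hypotheses of Proposition 6.

(c) Take $k=\min\{k_0,\lfloor\kappa^4/\beta^2\rfloor\}\ge1$, so that $\beta\le\kappa^2/\sqrt k$. Since $\beta\le1$, we have $\alpha^*=\min\{\sqrt{m\Lambda},\Lambda/\beta\}$. If $k=k_0$, then $L\sqrt k\ge\alpha^*/3$ by (7). Otherwise $k\ge\kappa^4/(2\beta^2)$, so $L\sqrt k\ge\kappa^2\Lambda/(5\beta)\ge\kappa^2\alpha^*/5$. In both cases $c\alpha^*\le\kappa^8L\sqrt k$.

In (b) and (c), Proposition 6 thus yields an $\varepsilon_0$-NE of $(R,C)$. The reduction takes polynomial time because $m\le N^{O(1)}$. □

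## 5 PROOFS OF THE UPPER BOUNDS

### 5.1 Ignoring the local states

*Proof (Theorem 2).* *Running time.* Define

$$f_j(c)=\max_{\mu\in Y_j}\Big(\langle c,\mu\rangle-\tfrac\rho2\|\mu\|_2^2\Big),\qquad\Phi(\mathbf x)=\sum_jf_j(c_j(\mathbf x)).$$

Since $\|\mu\|_2^2\le T$, we have $\Phi\in[-m,m]$. If $\mu_j$ is the maximiser at $c$, strong concavity gives

$$f_j(c+\Delta)\le f_j(c)+\langle\Delta,\mu_j\rangle+\|\Delta\|_2^2/(2\rho).$$

The vectors $c_j(\mathbf x)$ are nonnegative and have squared norm at most $N^2$. So any two of them are at squared distance at most $2N^2$. Before rounding, Line 4 therefore decreases $\Phi$ by at least

$$\gamma\varepsilon-\gamma^2mN^2/\rho=\gamma\varepsilon/2.$$

Round each $x_i(\cdot\mid h)$ to a fixed rational grid, with total variation error at most $\gamma\varepsilon/(4mH)$. This changes $\Phi$ by at most $\gamma\varepsilon/4$ and keeps the bit lengths polynomial. Hence there are $O(m^2N^2T/\varepsilon^3)$ iterations. Each one solves $m$ convex quadratic programs and $n$ MDPs, which Assumption 1 lets us write down in polynomial time.

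*Adversaries.* Against public policies, the law of $j$'s reward and of the next pair $(h,s_j)$ depends on the past only through the current $(h,s_j)$ and $b_j$. By backward induction, some local policy is optimal among all policies. Among local policies, $\mu_j$ has regret at most $\rho T/2\le\varepsilon$.

*Team members.* Draw the actions and transitions of each adversary $j$ from an independent random tape $\xi_j$. Its state $s_j(h)$ and action $b_j(h)$ are then defined for all public histories at once, as functions of $\xi_j$. For member $i$, put

$$G_\xi(h,a_i)=\sum_jr_j^t\big(z^t,s_j(h),(a_i,\mathbf x_{-i}(h)),b_j(h)\big),\qquad\bar G=\mathbb E_\xi G_\xi.$$

Each $G_\xi(h,a_i)$ is a sum of $m$ independent $[0,1]$-valued variables. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\mathbb E\max_{h,a_i}\big(\bar G-G_\xi\big)(h,a_i)\le\sqrt{m\ln(TN)/2}.\tag{8}$$

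Under any deviation of $i$, the team's loss is $\frac1H\mathbb E\sum_tG_\xi(h^t,a_i^t)$. Given $\xi$, the deviation is a history-dependent policy in $i$'s MDP on public histories, whose transitions do not depend on $\xi$. With $\bar G$ in place of $G_\xi$, its loss is therefore at least the optimal loss in that MDP. By Line 3, this is at least the current loss minus $\varepsilon$. Replacing $\bar G$ by $G_\xi$ lowers the loss by at most the bound in (8).

The last claim of the theorem follows by taking $\varepsilon$ of order $m^{-1/2}$. □

### 5.2 Reacting smoothly to the local states

*Proof (Theorem 4).* Theorem 2 with $\varepsilon=\beta$ gives team regret at most $\min\{m,3\sqrt{m\ln N}\}$. It remains to compute a $(6\ln N/\beta,\beta)$-NE.

Put $\tau=3/\beta$. We measure payoffs by the total reward, which is $2U_j$. Let $\mathrm{KL}(p)\in[0,\ln N]$ be the relative entropy of $p\in\Delta(\mathcal A_1)$ with respect to the uniform distribution. It is $1$-strongly convex for $\|\cdot\|_1$. We first describe the algorithm with exact computations.

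*Second step.* In state $(z,\mathbf s)$, the agents play a saddle point $(p,\mathbf y)$ of

$$\sum_jr_j^2(z,s_j,p,y_j)+\tau\,\mathrm{KL}(p).\tag{9}$$

Call its value $W(z,\mathbf s)\in[0,m]$. Every adversary best responds and earns $F_j(p)=\max_br_j^2(z,s_j,p,b)$. The defender loses at most $W$, and no deviation loses less than $W-\tau\ln N$.

Let $E=\sum_{l\ne j}F_l+\tau\mathrm{KL}$, with minimiser $p'$ and minimum $W_{-j}(z,\mathbf s_{-j})$. Put $d=\|p-p'\|_1$. The point $p$ minimises the $\tau$-strongly convex function $E+F_j$, so

$$0\le E(p)-E(p')\le F_j(p')-F_j(p)-\tfrac\tau2d^2\le\tfrac d2-\tfrac\tau2d^2\le\tfrac1{8\tau}.$$

Therefore

$$F_j(p)\le W-W_{-j}\le F_j(p)+\tfrac1{8\tau}.\tag{10}$$

Also $0\le W-W_{-j}\le1$, because $F_j$ takes values in $[0,1]$.

*First step.* For a pure profile $\mathbf b$, omitting the initial state from the notation, define

$$G(a,\mathbf b)=\sum_jr_j^1(a,b_j)+\mathbb E[W\mid a,\mathbf b],\qquad J(\mathbf b)=-\tau\ln\Big(\frac1{|\mathcal A_1|}\sum_ae^{-G(a,\mathbf b)/\tau}\Big)\in[0,2m].$$

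The defender plays $x_{\mathbf b}(a)\propto e^{-G(a,\mathbf b)/\tau}$. This is within $\tau\ln N$ of minimising $G(\cdot,\mathbf b)$. Its regret over both steps is thus at most $2\tau\ln N$, whatever $\mathbf b$ is.

Let $\mathbf b'$ differ from $\mathbf b$ only at $j$, and put $\Delta(a)=G(a,\mathbf b')-G(a,\mathbf b)$. The law of $(z,\mathbf s_{-j})$ does not depend on $b_j$. Hence $|\Delta|\le2$. By (10), $\mathbb E_{x_{\mathbf b}}\Delta$ is within $1/(8\tau)$ of $j$'s gain from this deviation. By Hoeffding's lemma,

$$J(\mathbf b')-J(\mathbf b)=-\tau\ln\mathbb E_{x_{\mathbf b}}e^{-\Delta/\tau}\ge\mathbb E_{x_{\mathbf b}}\Delta-2/\tau.$$

Starting from any $\mathbf b$, estimate $\mathbb E_{x_{\mathbf b}}\Delta$ to within $1/\tau$ for every unilateral change. Make a change whenever its estimate exceeds $4/\tau$. Each change raises $J$ by at least $1/\tau$, so there are at most $2m\tau$ changes. At the end, no adversary can gain more than $5/\tau+1/(8\tau)$. Halving the payoffs, we obtain a $(3\ln N/\beta,\ 0.86\beta)$-NE.

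*Precision.* The function (9) is convex–concave. A point with duality gap $\zeta$ can be computed deterministically in time $\mathrm{poly}(|\Gamma|,\tau,1/\zeta)$, and we use this procedure as the second-step policy. By strong convexity, its first component is within $\sqrt{2\zeta/\tau}$ of $p$. All the second-step bounds therefore hold up to $O(\sqrt\zeta)$.

Each required value of $G$ can be estimated to within $O(\zeta)$ from polynomially many sampled states, with total failure probability at most $1/3$. These estimates determine $x_{\mathbf b}$ to within $O(\zeta)$ in $\|\cdot\|_1$. All regrets then change by $O(m\sqrt\zeta)$. Taking $\zeta$ to be a small constant multiple of $(\beta/m)^2$ gives the claim. □

## 6 IMPLICATION FOR LONG HORIZONS

The running time in Theorem 2 can be exponential in $H$. No polynomial number of adversaries removes this obstacle. The argument adapts the classical reduction for unobservable MDPs [16].

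**Proposition 7.** *Fix any integer $d\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm computes a normalised $1/40$-NE when $H$ is part of the input, even if $n=1$, $N=3$ and $m\ge H^d$.*

*Proof.* For every $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $7/8+\eta$ fraction of the clauses can be satisfied [9]. Given a formula with $\nu$ variables, set $H=2\nu$. At step $t\le\nu$ the defender assigns variable $t$, and this value becomes the public state.

Create $H^d$ single-action adversaries per clause. The local state of each one records whether its clause has been satisfied. It earns $1$ at each step $t>\nu$ if the clause is unsatisfied, and $0$ in all other cases.

If the formula is satisfiable, the defender can lose $0$. In a normalised $1/40$-NE, the expected fraction of unsatisfied clauses is then at most $1/20$. So a simulated play satisfies at least $9/10$ of the clauses with probability at least $1/2$. This decides the gap problem with one-sided error. □

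## 7 CONCLUSIONS AND FUTURE WORK

Against $m$ adversaries with independent dynamics and a fixed horizon, equilibrium computation becomes easier as $m$ grows. Under ETH for PPAD, the attainable normalised accuracy is $\Theta(\min\{1,\sqrt{\log N/m}\})$, and a team achieves it without looking at the local states. The exponent $1/2$ is optimal already under $\mathrm{P}\ne\mathrm{PPAD}$, and already for transition-independent games.

Three questions remain open. First, Theorem 4 treats one team member and two steps. For larger teams, the second-step problem is nonconvex and the stability bound (10) is unavailable. Second, for transition-independent games we have determined the exponent of $m$ but not the logarithmic factor. Third, inequality (6) uses the fact that the adversaries' actions are hidden, as they always are from Markov policies. A team that observes these actions can punish individual deviations, and might reach a better exponent.
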